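# A Short Proof of the Least Squares Characterization of Regret Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** Murphy (2003) showed that the regret functions of a sequential treatment problem are determined by a system of least squares inequalities. We give a two-step proof in her setting: finitely many intervals, countably many treatments, a square integrable response, and square integrable candidate regrets whose infimum over the available treatments is zero. The inequalities first show that the response plus the candidate regrets has no conditional treatment effect. Conditional means formed from this sum then satisfy Bellman's equation. The argument covers every version of the criterion in her theorem. It uses no property of the true regrets other than their definition, so their square integrability need not be assumed.

*Key words:* Dynamic treatment regimes, regret functions, Bellman's equation, least squares

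## 1) Introduction

The regret of a treatment decision is the mean response lost by making that decision instead of the best one, when all later decisions are made optimally. If the regrets are known, good decision rules can be read off by choosing treatments of small regret. Murphy (2003) proposed estimating the regrets directly, without modeling how a subject's status evolves. Her method rests on her Theorem 2, which identifies the regrets through one least squares inequality per time interval. The aim of this note is to simplify the proof of that theorem.

The original proof works backward in time and compares each candidate regret with the true one. At each interval it substitutes the equalities obtained at later intervals and expands a square. It removes the cross term by a conditional mean property of the true regrets. Finally it eliminates an unknown function of the history by comparing two infima.

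The conditional mean property is due in its general form to Robins and is the basis of g-estimation for optimal structural nested mean models (Robins, 2004). Moodie, Richardson and Stephens (2007) relate the two methods. In the accounts of Schulte, Tsiatis, Laber and Davidian (2014) and Wang and Tom (2025), one again starts from a property of the true functions and recovers them one interval at a time. Least squares with a centered treatment term goes back to Robinson (1988). It has sequential versions in Lewis and Syrgkanis (2021) and, for the advantage function of a fixed policy, in Pan, Gürtler, Neitz and Schölkopf (2022).

The proof given here starts from the candidates. We test each inequality against one competitor built from the candidates, and obtain Robins' conditional mean restriction at all intervals at once. We then write down a solution of Bellman's equation. This second step is a verification argument, a standard device in dynamic programming. The closest instance we know is Jia and Zhou's (2023) martingale characterization of the optimal value function and q-function of an entropy-regularized controlled diffusion. They begin with a candidate for each of the two functions, whereas here the value function is constructed from the candidate regrets. Neither the restriction nor the verification principle is new. Our contribution is to combine them so that the comparison with the true regrets becomes unnecessary.

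Section 2 sets up the dynamic programming recursion, and section 3 states the characterization. Section 4 compares the proofs. All proofs are in the appendix, and none relies on a result from the works above.

## 2) Dynamic Programming

A subject's data are $X=(S_1,A_1,\ldots,S_K,A_K,Y)$, where $S_j$ is the status at the start of interval $j$, $A_j$ is the treatment and $Y$ is the real-valued response. As in Murphy (2003), the treatments take countably many values. Write
$$H_j=(S_1,A_1,\ldots,A_{j-1},S_j),\quad j\le K,\qquad H_{K+1}=X,$$
and let $p_j(a|H_j)=P[A_j=a|H_j]$. Call $a$ *available* at interval $j$ if $p_j(a|H_j)>0$. Suprema and infima over $a$ are always over the available treatments. All functions are measurable, and relations between random variables hold almost surely.

Since $E|f(H_j,A_j)|=E\sum_a|f(H_j,a)|\,p_j(a|H_j)$, we have
$$f(H_j,A_j)=0\ \text{ a.s.}\quad\Longleftrightarrow\quad\text{a.s., } f(H_j,a)=0\text{ for every available }a. \tag{1}$$
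Taking positive parts gives the same statement for inequalities. Thus a conditional mean given $(H_j,A_j)$ may be evaluated at any available $a$. Its supremum over $a$ is measurable and, up to a null set, does not depend on the version chosen.

The optimal benefit-to-go functions are defined by Bellman's (1957) recursion: $J_{K+1}=Y$ and, for $j=K,\ldots,1$,
$$Q_j(H_j,a)=E[J_{j+1}|H_j,A_j=a],\qquad J_j=\sup_a Q_j(H_j,a). \tag{2}$$
We say that (2) is *well defined* if every $J_j$ is integrable. Our $J_j$ and $Q_j$ are Murphy's $J_{K-j}$ and $Q_{K-j}$.

Let $D_P$ be the class of regimes $d=(d_1,\ldots,d_K)$ in which each $d_j(H_j)$ is almost surely available. For $d\in D_P$ set
$$U^d_{K+1}=Y,\qquad U^d_j=E[U^d_{j+1}|H_j,A_j=d_j(H_j)].$$
Then $EU_1^d$ is Robins' G-computation formula. It is the mean response to $d$ under consistency and no unmeasured confounders. These causal assumptions serve only for interpretation and are not used below. Murphy's first theorem explains the role of (2).

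**Theorem 1** (Murphy, 2003): Suppose that the treatments are countable and that $E[\,|Y|\mid H_K,A_K]$ is almost surely bounded. Then $\sup_{d\in D_P}EU_1^d=EJ_1$.

For completeness the appendix includes the usual argument, for which we claim no novelty. It is not needed in what follows.

## 3) The Regret Functions

The true regrets are
$$\mu_{0j}(H_j,a)=J_j-Q_j(H_j,a),\qquad j=1,\ldots,K.$$
By a *candidate* we mean a vector of functions $(\mu_1,\ldots,\mu_K)$ such that each $\mu_j(H_j,A_j)$ is square integrable and
$$\inf_a\mu_j(H_j,a)=0. \tag{3}$$
When arguments are omitted, a function belonging to interval $j$ is evaluated at $(H_j,A_j)$. Given a candidate and a square integrable $m=m(H_j,A_j)$, put
$$L_j(m)=E\Big[\Big(Y+\sum_{l\ne j}\mu_l+m-\sum_a m(H_j,a)\,p_j(a|H_j)\Big)^2\Big].$$
The last sum is $E[m|H_j]$. Murphy's inequalities (her display (13)) are
$$L_j(\mu_j)\le L_j(m)\quad\text{for all square integrable } m,\qquad j=1,\ldots,K. \tag{4}$$

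**Theorem 2:** Suppose that the treatments are countable, that $EY^2<\infty$, and that a candidate satisfies (4). Then (2) is well defined and $\mu_j=\mu_{0j}$ almost surely for every $j$. The conclusion also holds if, in $L_j$, $Y$ is replaced by $Y+c$ for a constant $c$, or $\sum_{l\ne j}$ is replaced by $\sum_{l>j}$, or both.

This is Murphy's Theorem 2 without her assumption that the $\mu_{0j}$ are square integrable. The proof shows that the benefit-to-go is
$$J_j=E\Big[Y+\sum_{l\ge j}\mu_l\,\Big|\,H_j\Big].$$

**Further Comments:** Both comments assume that $Y$ and the true regrets are square integrable, and both are proved in the appendix.

(i) The true regrets do satisfy (4). Together with Theorem 2 this shows that, for square integrable $Y$, some candidate satisfies (4) exactly when (2) is well defined and the true regrets are square integrable.

(ii) In Theorem 2 it is enough to require (4) for the single competitor $m=\mu_{0j}$ at each $j$. Murphy notes this in the course of her proof. It matters when the competitors are restricted to a correctly specified parametric model.

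## 4) Discussion

Part of the length of the original proof is notation, so the comparison is best made by what each argument has to establish. Three tasks have been removed.

First, we do not need to know that the true regrets satisfy a conditional mean restriction. Ordinarily this is obtained by telescoping (2) or from the potential outcomes model, and it is what makes the cross term vanish. Here it is needed only for the converse in comment (i).

Second, the least squares calculation is no longer inside an induction. The $j$th inequality is used without any information about the other inequalities, and the same calculation handles all versions of the criterion. The only recursion left is the one that defines $J_j$.

Third, there is no separate uniqueness argument to remove an additive function of the history. Constraint (3) is used once, to evaluate the supremum in Bellman's equation.

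Like the original theorem, Theorem 2 is a statement about population quantities. It makes no assertion about the convergence of an algorithm or the sampling behavior of an estimator.

## 5) References

Bellman, R. (1957) *Dynamic Programming.* Princeton: Princeton University Press.

Jia, Y. and Zhou, X.Y. (2023) q-Learning in continuous time. *Journal of Machine Learning Research*, **24**. arXiv:2207.00713.

Lewis, G. and Syrgkanis, V. (2021) Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.

Moodie, E.E.M., Richardson, T.S. and Stephens, D.A. (2007) Demystifying optimal dynamic treatment regimes. *Biometrics*, **63**, 447–455.

Murphy, S.A. (2003) Optimal dynamic treatment regimes (with discussion). *Journal of the Royal Statistical Society, Series B*, **65**, 331–366. Numbering and descriptions of proofs refer to the manuscript of April 2002.

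Pan, H.-R., Gürtler, N., Neitz, A. and Schölkopf, B. (2022) Direct advantage estimation. *Advances in Neural Information Processing Systems*, **35**. arXiv:2109.06093.

Robins, J.M. (2004) Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. New York: Springer.

Robinson, P.M. (1988) Root-N-consistent semiparametric regression. *Econometrica*, **56**, 931–954.

Schulte, P.J., Tsiatis, A.A., Laber, E.B. and Davidian, M. (2014) Q- and A-learning methods for estimating optimal dynamic treatment regimes. *Statistical Science*, **29**, 640–661.

Wang, C. and Tom, B.D.M. (2025) A tutorial on optimal dynamic treatment regimes. arXiv:2502.16988.

## 6) Appendix

**Proof of Theorem 1:** By (1), the assumed bound also bounds $J_j$ and $U^d_j$ for $j\le K$. For $d\in D_P$ the definitions give
$$J_j-U_j^d=\mu_{0j}(H_j,d_j(H_j))+E[J_{j+1}-U^d_{j+1}|H_j,A_j=d_j(H_j)],$$
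with $J_{K+1}-U^d_{K+1}=0$. Regrets of available treatments are nonnegative, so $J_1\ge U_1^d$. Given $\epsilon>0$, enumerate the treatments and let $d_j(H_j)$ be the first available $a$ with $\mu_{0j}(H_j,a)\le\epsilon$. Such an $a$ exists almost surely by (2), and taking the first one makes $d_j$ measurable. For this regime the display gives $J_1-U_1^d\le K\epsilon$. Take expectations and let $\epsilon\to0$. ∎

**Proof of Theorem 2:** Put
$$W=Y+\sum_{l=1}^K\mu_l,\qquad \Delta_j=E[W|H_j,A_j]-E[W|H_j].$$
These are square integrable, and $\Delta_j$ is orthogonal to every square integrable function of $H_j$.

*Step 1: every $\Delta_j$ is zero.* In each version of the criterion $L_j(\mu_j)=E[R^2]$, where $R$ is $W$ plus a square integrable function of $H_j$. Hence $E[R|H_j,A_j]$ is $\Delta_j$ plus such a function, and $E[R\Delta_j]=E[\Delta_j^2]$. Take $m=\mu_j-\Delta_j$. Since $E[\Delta_j|H_j]=0$,
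$$L_j(m)=E[(R-\Delta_j)^2]=L_j(\mu_j)-E[\Delta_j^2]. \tag{5}$$
So (4) forces $\Delta_j=0$.

*Step 2: a solution of Bellman's equation.* Define the square integrable functions of $H_j$
$$V_j=E[W|H_j]-\sum_{l<j}\mu_l,\qquad j=1,\ldots,K+1,$$
so that $V_{K+1}=Y$. By iterated expectation and then Step 1,
$$E[V_{j+1}|H_j,A_j]=E[W|H_j,A_j]-\sum_{l\le j}\mu_l=V_j-\mu_j. \tag{6}$$
By (1) this holds at every available $a$, so (3) gives
$$\sup_aE[V_{j+1}|H_j,A_j=a]=V_j-\inf_a\mu_j(H_j,a)=V_j.$$
This is the recursion (2), with the same terminal value. Therefore $J_j=V_j$ for all $j$, and (6) reads $\mu_j=J_j-Q_j=\mu_{0j}$. ∎

**Proof of comment (i):** Take $\mu_j=\mu_{0j}$, which satisfies (3), and set $M_j=J_j+\sum_{l<j}\mu_{0l}$. Then $M_{K+1}=W$, and (2) gives $E[M_{j+1}|H_j,A_j]=M_j$. Iterating, $E[W|H_j,A_j]=M_j$. This is a function of $H_j$, so $\Delta_j=0$. For a square integrable $m$ let $g=m-\mu_j-E[m-\mu_j|H_j]$. With $R$ as in Step 1 we have $E[Rg]=E[\Delta_jg]=0$, and so
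$$L_j(m)=E[(R+g)^2]=L_j(\mu_j)+E[g^2]\ge L_j(\mu_j).\qquad ∎$$

**Proof of comment (ii):** Suppose that $\Delta_l=0$ for all $l>j$, which is vacuous when $j=K$. Step 2, applied at those intervals, gives $V_{j+1}=J_{j+1}$. The first equality in (6) does not use Step 1, and it now yields
$$E[W|H_j,A_j]=Q_j+\sum_{l\le j}\mu_l=\mu_j-\mu_{0j}+\Big(J_j+\sum_{l<j}\mu_l\Big).$$
Thus $\mu_{0j}$ and $\mu_j-\Delta_j$ differ by a function of $H_j$, and $L_j$ takes the same value at both. By (5), the inequality $L_j(\mu_j)\le L_j(\mu_{0j})$ forces $\Delta_j=0$. Descending from $j=K$ shows that every $\Delta_j$ is zero, and Step 2 completes the proof. ∎
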